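# The Price of Bad Values: Minimax Regret over the Robust Observation Region

Claude

*Autonomous unpublished manuscript*

## Abstract

A misspecified linear bandit is *robust*, in the sense of Banerjee and Gopalan, if every weighted least-squares fit of its mean rewards ranks the optimal arm first. Standard algorithms eventually learn each robust instance, but their guarantees are not uniform, and the worst-case regret of LinUCB over robust instances is linear in the horizon. We determine the minimax regret of this class up to logarithmic factors. With $K$ arms, $d$ features and $T$ rounds, it is $\widetilde\Theta(\sqrt{T\min\{K,d^2\}})$. The upper bound comes from a polynomial-time algorithm with regret $O(d\sqrt{T\log^3T})$, whatever the number of arms, the gaps or the misspecification error. The lower bound comes from totally unimodular features. Thus robust misspecification costs only logarithmic factors when the arm set is unrestricted, but it can cost a factor of about $\sqrt d$ when there are polynomially many arms.

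## 1 Introduction

A linear reward model lets a bandit algorithm pay for $d$ features instead of $K$ arms. When the model is wrong this benefit can vanish, and regret can grow linearly with time (Ghosh et al., 2017; Lattimore et al., 2020).

Banerjee and Gopalan (2023) identified a class of instances on which a badly wrong model still leads to the right action. Their *robust observation region* consists of the reward vectors whose least-squares fit, under every sampling distribution, is maximized at the optimal arm. They showed that $\epsilon$-greedy and LinUCB have regret $\widetilde O(\sqrt T)$ on each such instance.

The constants in these guarantees depend on the instance. The bound for $\epsilon$-greedy has lower-order terms that depend on $K$ and on the distance to the boundary of the region. The bound for LinUCB is divided by the smallest gap of any *fitted* model, which can be arbitrarily small even when all true gaps are large. Moreover, the region is an open subset of $\mathbb R^K$, so it has as many degrees of freedom as an unstructured bandit. We therefore ask: **if all we know is that the instance is robust, do the features still spare us from exploring every arm, and what is the best possible regret?**

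Our contributions are the following.

1. We give a polynomial-time algorithm with regret $O(d\sqrt{T\log^3T})$ on every robust instance with bounded means, for every feature matrix. It also has regret $O(d^2\log^4T/\Delta)$, where $\Delta$ is the smallest *true* gap.
2. We prove a lower bound of order $\sqrt{T\min\{K,d^2\}}$ for every $K>d$. This determines the minimax regret up to a factor $\log^{3/2}T$.
3. We identify the structure behind the rate. Once one suitably chosen fit is nearly constant on the remaining arms, a list of $\widetilde O(d^2)$ arms, computed from their features alone, contains an arm that shrinks the current gap by a constant factor.

**Illustrative Example.** Take $d=1$, features $(1,-1/4)$ and means $(-\zeta,1)$, with $\zeta>0$ small. Every least-squares estimate lies in $[-4,-\zeta]$ and favors arm 2, so the instance is robust. Its true gap exceeds 1, while its smallest fitted gap is $5\zeta/4$.

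Run LinUCB on noiseless rewards, initialized with one pull of arm 1 as in Banerjee and Gopalan (2023). While only arm 1 has been pulled, the two indices are $c_t-\zeta$ and $(c_t+\zeta)/4$, where the confidence radius $c_t>0$ does not depend on $\zeta$. If $\zeta<\frac35\min_{t\le T}c_t$, arm 2 is never pulled and the regret exceeds $T$. A uniform guarantee therefore needs a different algorithm.

### 1.1 Related Work

The closest work is Banerjee and Gopalan (2023). We know of no earlier sublinear regret bound for their region that depends only on $d$ and $T$.

For a uniform model error $\varepsilon$, Lattimore et al. (2020) obtain regret $\widetilde O(d\sqrt T+\varepsilon\sqrt d\,T)$. Zhang et al. (2023) remove the linear term when $\varepsilon=\widetilde O(\Delta/\sqrt d)$. Under *gap-adjusted* misspecification (Liu et al., 2023), the error at each arm is at most $\rho$ times its gap, and regret $\widetilde O(d\sqrt T)$ is known for $\rho=O(1/\sqrt d)$ (Liu et al., 2024; Liu et al., 2025). None of these conditions covers the robust region. The example above has $\varepsilon\approx4/5$ and $\rho\approx4$.

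We use several classical tools. The exponent 2 comes from Heller's (1957) bound on the number of distinct columns of a totally unimodular matrix, and our counting step adapts its known proof by Sauer's lemma (see Schrijver, 1986, Chapter 21). Our exploration bases refine barycentric spanners (Awerbuch and Kleinberg, 2008). Unlike volumetric spanners (see Bhaskara et al., 2023), they must have exactly $d$ arms. Their analysis borrows a determinant argument for greedy Gram–Schmidt selection (Binev et al., 2011), in the spirit of volumetric bounds on Gaussian width (Milman and Pisier, 1987).

## 2 Problem Statement and Results

**Problem Statement.** There are $K>d$ arms. Their known features $\phi_1,\dots,\phi_K$ span $\mathbb R^d$ and form the rows of $\Phi$. The mean rewards $\mu\in[-1,1]^K$ are unknown, and each pull returns the mean plus independent, centered, 1-sub-Gaussian noise. We write $k$ for the optimal arm, $\Delta_j=\mu_k-\mu_j$ and $\Delta=\min_{j\ne k}\Delta_j$. An algorithm that pulls $a_1,\dots,a_T$ has regret $R_T=\mathbb E\sum_t\Delta_{a_t}$. All constants in $O(\cdot)$ are absolute.

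A *basis* is a set of $d$ arms with linearly independent features. Its *interpolant* is the linear function of the features that agrees with $\mu$ on these arms.

**Definition 1 (Robust Observation Region).** The set $\mathcal C_k$ consists of those $\mu$ for which arm $k$ is the unique maximizer, among all arms, of $\mu$ and of the interpolant of every basis. We put $\mathcal C(\Phi)=[-1,1]^K\cap\bigcup_k\mathcal C_k$.

**Remark.** Banerjee and Gopalan define $\mathcal C_k$ through weighted least squares and prove that it has the description above. The equivalence holds because every weighted fit is a convex combination of interpolants (Forsgren, 1996).

**Upper Bound.** Our main result holds uniformly over the region.

**Theorem 2 (Proof in Appendix A).** *For every $\Phi$ and $T\ge3$, Algorithm 1 uses $\mathrm{poly}(K,d,T)$ arithmetic operations and satisfies, for every $\mu\in\mathcal C(\Phi)$,*
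$$R_T=O\left(\min\left\{d\sqrt{T\log^3T},\ \frac{d^2\log^4T}{\Delta}\right\}\right).$$

**Remark.** Robustness makes it safe to discard arms that a fit ranks low. It does not make the remaining arms good. The optimal arm may lie far above a fit that is flat on them, and other arms may lie far below it. We find an improvement in the first situation with the list of Lemma 8. In the second, each bad arm that we encounter eliminates a region of feature space (Lemma 9). Both arguments use only bases that differ from the current one in at most two arms.

**Lower Bound.** Some feature matrices allow any one of $d(d+1)$ arms to be raised above the rest without violating robustness.

**Theorem 3 (Proof in Appendix B).** *Let $K>d\ge1$, $N=\min\{K,d(d+1)\}$ and $T\ge N$. There is a feature matrix $\Phi\in\{0,\pm1\}^{K\times d}$ such that, under standard Gaussian noise, every algorithm has*
$$\sup_{\mu\in\mathcal C(\Phi)}R_T\ge\tfrac18\sqrt{NT}.$$

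Ignoring the features gives regret $O(\sqrt{KT})$ (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Chapter 9). Combining the three bounds yields the minimax rate.

**Corollary 4.** *For $K>d$ and $T\ge\max\{3,N\}$,*
$$\tfrac18\sqrt{T\min\{K,d^2\}}\ \le\ \sup_\Phi\ \inf_{\text{algorithms}}\ \sup_{\mu\in\mathcal C(\Phi),\ \text{noise}}R_T\ \le\ O\Big(\sqrt{T\min\{K,\ d^2\log^3T\}}\Big).$$

**Remark (Comparison with realizability).** Realizable linear bandits have minimax regret $\widetilde\Theta(d\sqrt T)$ over unrestricted arm sets, and regret $O(\sqrt{dT\log(KT)})$ with $K$ arms (Lattimore and Szepesvári, 2020, Chapters 19, 22 and 24). By Theorem 2, the first rate extends to the whole robust region. By Theorem 3 with $K=d(d+1)$, the second does not.

## 3 Conclusion

Robustness only constrains which arm each fit ranks first, yet it reduces a bandit with any number of arms to the difficulty of an unstructured bandit with about $d^2$ arms. For some features no further reduction is possible. The constants in our algorithm are very large, and we have not optimized them or the logarithmic factors. The corresponding questions for contextual bandits and MDPs remain open.

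## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- D. Banerjee and A. Gopalan. Bad values but good behavior: Learning highly misspecified bandits and MDPs. arXiv:2310.09358, 2023.
- A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.
- P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.*, 2011.
- A. Forsgren. On linear least-squares problems with diagonally dominant weight matrices. *SIAM J. Matrix Anal. Appl.*, 1996.
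- A. Ghosh, S. R. Chowdhury and A. Gopalan. Misspecified linear bandits. *AAAI*, 2017.
- I. Heller. On linear systems with integral valued solutions. *Pacific J. Math.*, 1957.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- C. Liu, M. Yin and Y.-X. Wang. No-regret linear bandits beyond realizability. *UAI*, 2023.
- H. Liu, A. Tajdini, A. Wagenmaker and C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.
- C. Liu, D. Qiao, M. Yin, I. Bogunovic and Y.-X. Wang. No-regret linear bandits under gap-adjusted misspecification. arXiv:2501.05361, 2025.
- V. Milman and G. Pisier. Gaussian processes and mixed volumes. *Ann. Probab.*, 1987.
- N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.
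- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- W. Zhang, J. He, Z. Fan and Q. Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. *ICML*, 2023.

## Appendix A. Description of the Algorithm and Proof of Theorem 2

Fix
$$\gamma=10^{-6},\qquad \omega=\frac{\gamma^2}{10dT},\qquad \eta=\frac{\gamma\omega}{2d^2},\qquad g_0=d\sqrt{\frac{\log^3T}{T}}\ge\frac1T.$$
If $g_0>2$, both regret bounds follow from $R_T\le2T$. We therefore assume $g_0\le2$, so that $d\le2\sqrt T$ and $\log(1/\eta)=O(\log T)$.

Let $B_0$ be a basis in which every feature has all its coefficients in $[-2,2]$. Such a basis can be computed in polynomial time (Awerbuch and Kleinberg, 2008).

### A.1 Frames and the Algorithm

A *frame* is a basis $b_1,\dots,b_d$ with weights $\omega_i\in\{1,\omega\}$. The coordinates $x_1,\dots,x_d$ of an arm $x$ are defined by $\phi_x=\sum_ix_i\omega_i\phi_{b_i}$. We use the same letter for an arm and its coordinate vector. In particular, arm $b_i$ has coordinate vector $e_i/\omega_i$.

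A frame *fits* a set $A$ of arms if:

- **(F1)** all minors of orders 1 and 3 of the coordinate matrix of $A$ have absolute value at most $1.2$;
- **(F2)** a known orthogonal matrix $Q$ satisfies $\|Qx\|_1\le W:=5\sqrt d\log_2(2d)$ for all $x\in A$.

The interpolant of the frame is $\ell(x)=\sum_ix_i\omega_i\mu_{b_i}$, and the residual of arm $x$ is $r_x=\mu_x-\ell(x)$. If $u_p\ne0$, replacing $b_p$ by arm $u$ gives a basis with interpolant
$$\ell^{u,p}(x)=\ell(x)+r_u\,\frac{x_p}{u_p}.\tag{1}$$
Put $w(x)=x-(x_p/u_p)u$. If $w_i(s)\ne0$, then $i\ne p$, and also replacing $b_i$ by arm $s$ gives a basis with interpolant
$$\ell^{u,p}(x)+\big(\mu_s-\ell^{u,p}(s)\big)\frac{w_i(x)}{w_i(s)}.\tag{2}$$
Both formulas are checked by evaluating them on the new basis. By Definition 1, both functions are maximized at $k$.

The algorithm maintains an active set $A$, a frame, an incumbent arm and two numbers $L,g$. They satisfy the following at the start of each phase.

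> **Invariant.** The frame fits $A$, we have $k\in A$ and $\mu_k\le L+g$, and the incumbent and all frame arms of weight 1 have mean at least $L$.

> **Algorithm 1.** Start with $A=[K]$, $L=-1$, $g=2$, any incumbent, and the frame given by Lemma 10 when all arms are in the pool and every submission is accepted. While $g\ge g_0$, put $\epsilon=\gamma^2g$ and $\delta=10^{-4}g$, and run a phase:
>
> 1. Estimate $\ell$ and prune $A$ (Section A.2).
> 2. Form the list of Section A.3 and test each listed arm at level $L+g/100$. If none is accepted, set $g\leftarrow g/2$ and end the phase.
> 3. Otherwise make an accepted arm the incumbent, rebuild $A$ and the frame (Section A.4), and set $L\leftarrow L+\delta$ and $g\leftarrow g-\delta$.
>
> Once $g<g_0$, play the incumbent. Stop as soon as $T$ pulls have been made.

To *test* arm $j$ at level $\lambda$, pull it repeatedly. After $n$ fresh pulls with average $\bar y$, let $c_n=\sqrt{8\log T/n}$. Accept if $\bar y-c_n\ge\lambda$. Otherwise reject if $\bar y+c_n\le\lambda+\delta$, and continue if neither holds.

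In Step 1, each frame arm of weight 1 is pulled $n=\lceil512W^2\epsilon^{-2}\log T\rceil$ times. Let $\xi_i$ be the error of its sample mean, with $\xi_i=0$ for arms of weight $\omega$. Given the past, each entry of $Q\xi$ is $n^{-1/2}$-sub-Gaussian.

The *good event* is that $|\bar y-\mu_j|\le c_n$ throughout every test and that $\|Q\xi\|_\infty\le\epsilon/(8W)$ in every completed Step 1. This involves at most $T^2+dT$ inequalities, each failing with probability at most $2T^{-4}$. The complement therefore contributes $O(1)$ to the regret. From now on we work on the good event and analyze one phase, assuming the invariant at its start.

**Lemma 5 (Tests).** *Let $\lambda\ge L$. Acceptance implies $\mu_j\ge\lambda$, and rejection implies $\mu_j\le\lambda+\delta$. The test incurs regret $O(\log T/\max\{g,\Delta\})$.*

*Proof.* The two implications are immediate. The test has stopped once $2c_n\le\max\{\delta,\lambda-\mu_j\}$. Since $\lambda-\mu_j\ge\Delta_j-g$, this takes $O(\log T/\max\{g,\Delta_j\}^2)$ pulls. Each pull costs $\Delta_j$, which is either zero or at least $\Delta$. ∎

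### A.2 Pruning

Call arms $x,u$ *$p$-close* if $u_p\ne0$ and $(1+\gamma)^{-1}\le x_p/u_p\le1+\gamma$. This relation is symmetric, and it implies $|x_p/u_p-1|\le\gamma$.

Define $\hat\ell$ like $\ell$, using the sample mean for each frame arm of weight 1 and zero for the others. Let $M=\max_A\hat\ell$. Step 1 makes two deletions.

- **(a)** Delete every $x$ with $\hat\ell(x)<M-\epsilon/2$.
- **(b)** Among the arms left by (a), simultaneously delete every $u$ for which there are a coordinate $p$ and a $p$-close arm $x$ with $(L-M)(x_p/u_p-1)>3\gamma g$.

From here on, $A$ denotes the pruned set.

**Lemma 6 (Flatness).** *We have $k\in A$, and $|\ell(x)-\ell(y)|\le\epsilon$ for all $x,y\in A$. For all $s,x\in A$ with $s_i\ne0$,*
$$r_s\,\frac{x_i-k_i}{s_i}\le\epsilon.\tag{3}$$
*If $u,x\in A$ are $p$-close and $\mu_u\ge L$, then*
$$|\ell^{u,p}(x)-\mu_u|\le7\gamma g.\tag{4}$$

*Proof.* By (F1), (F2) and $g\ge1/T$, every arm active at the start of the phase satisfies
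$$|\hat\ell(x)-\ell(x)|\le\|Qx\|_1\|Q\xi\|_\infty+1.2\,d\omega\le\epsilon/4.$$
Since $k$ maximizes $\ell$, it survives (a). On the survivors of (a), $\ell$ takes values in $[M-3\epsilon/4,\,M+\epsilon/4]$. For these arms, (3) follows from $\ell^{s,i}(x)\le\ell^{s,i}(k)$.

Every survivor $u$ of (a) with $\mu_u\ge L$ satisfies
$$|r_u-(L-M)|\le g+\epsilon\le2g.\tag{5}$$
If $x$ survives (a) and is $p$-close to $k$, then (3) with $s=k$ and (5) give $(L-M)(x_p/k_p-1)\le\epsilon+2\gamma g\le3\gamma g$. Hence $k$ survives (b).

Finally, let $u,x$ be as in (4) and put $\rho=x_p/u_p$. Both arms survived (b), so $(L-M)(\rho-1)\le3\gamma g$ and $(L-M)(1-\rho)\le3\gamma g\rho\le4\gamma g$. By (5), $|r_u(\rho-1)|\le6\gamma g$. Now (4) follows from
$$\ell^{u,p}(x)-\mu_u=\ell(x)-\ell(u)+r_u(\rho-1).\qquad∎$$

### A.3 A Short List That Contains an Improvement

Put $h=\mu_k-L$. Whenever $h\ge g/100$, we have
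$$\omega_i\Delta_{b_i}\le h\quad\text{for all }i.\tag{6}$$
For weight 1 this follows from the invariant, and for weight $\omega$ from $2\omega\le g/100$.

A *cluster* is a nonempty set $Z\subseteq A$, together with a coordinate $p$, such that any two members (equal or not) are $p$-close and at $\ell_\infty$-distance at most $0.9$. Choose a member that minimizes $\sum_ix_i/|x_p|$, and consider the ray from the origin through it. The two *representatives* of $Z$ are a shortest and a longest member of $Z$ on this ray.

**Lemma 7 (Clusters).** *If $h\ge g/100$ and a cluster contains $k$, then one of its representatives has gap at most $0.95h$.*

*Proof.* As the unique maximizer of $\ell$, arm $k$ is not a convex combination of other arms. So if it lies on the chosen ray, it is a representative.

Otherwise let $s$ be a representative, and define $w$ with $u=k$. Then $w(s)\ne0$, and
$$\sum_iw_i(s)=|s_p|\left(\sum_i\frac{s_i}{|s_p|}-\sum_i\frac{k_i}{|k_p|}\right)\le0.$$
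Hence $w_i(s)<0$ for some $i$. By (F1) and the definition of a cluster, $|w_i(s)|\le0.9+1.2\gamma$. Comparing the values of (2) at $b_i$ and at $k$ gives
$$\mu_{b_i}+\frac{\mu_s-\ell^{k,p}(s)}{\omega_iw_i(s)}\le\mu_k.$$
By (6), this implies $\mu_s\ge\ell^{k,p}(s)-|w_i(s)|h$. By (4),
$$\Delta_s\le7\gamma g+(0.9+1.2\gamma)h\le0.95h.\qquad∎$$

The list is built from three kinds of sets.

**Groups.** A *group with pivot $p$* is a nonempty set of the form
$$\{x\in A:\ \eta(1+\gamma)^t\le\sigma x_p<\eta(1+\gamma)^{t+1}\},\qquad\sigma\in\{\pm1\},\quad t=0,1,2,\dots$$
Its members are pairwise $p$-close. There are $O(d\log T)$ groups. They may overlap, and they cover every $x\in A$ with $\|x\|_\infty\ge\eta$.

**Bottom arms.** Let $G$ be a group or $A$ itself. A nonzero $x\in G$ is a *bottom arm of $G$* if $y_i/x_i\ge(1+\gamma)^{-1}$ for all $y\in G$ and all $i$ with $x_i\ne0$. Any two bottom arms have the same support and are $i$-close for every $i$ in it. So the bottom arms of $G$, if there are any, form a cluster.

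**Top arms.** A nonzero $x\in A$ is a *top arm* if it has no coordinate in $(0,0.9)$, and $y_i/x_i\le1+\gamma$ for all $y\in A$ and all $i$ with $x_i\ne0$. Two top arms with the same nonzero sign in coordinate $i$ are $i$-close.

Call a pair $(i,\sigma)$ *long* if some top arm $y$ has $\sigma y_i\ge0.9$. The *pattern* $P(x)$ of a top arm is the set of long pairs with $\sigma x_i>0$. Thus, for every long pair,
$$\sigma x_i\ge0.89\ \text{ if }(i,\sigma)\in P(x),\qquad\sigma x_i\le0\ \text{ otherwise}.\tag{7}$$

Label each top arm $x$ by the first pair $(p,\sigma)$ of $P(x)$ in a fixed order. If $P(x)$ is empty, use instead the position and sign of a coordinate of largest absolute value. Partition the top arms according to their pattern, their label $(p,\sigma)$, and the group with pivot $p$, if any, that contains them.

Each part is a cluster. Indeed, its members are $p$-close. Also, in each coordinate $i$, two top arms with the same pattern are either $i$-close or both have entries in $(-0.9,0]$.

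**The list** consists of:

- an arm of $A$ with zero features, if there is one;
- for $G=A$ and for every group $G$, the representatives of the bottom arms of $G$, and for each $(i,\sigma)$ an arm of $G$ with the smallest positive value of $\sigma x_i$, whenever these exist;
- the representatives of every part of the top arms.

**Lemma 8 (List).** *The list has $O(d^2\log T)$ arms. If $h\ge g/100$, it contains an arm with mean at least $L+h/20$. If also $\|k\|_\infty\ge\eta$, some such listed arm shares a group with $k$.*

*Proof.* **Size.** The first two items contribute $O(d^2\log T)$ arms. For the third, we show that the patterns shatter no set of three long pairs.

Suppose they do. The three pairs have distinct coordinates, since no pattern contains both $(i,+1)$ and $(i,-1)$. Project onto these coordinates, and change signs so that all three pairs have $\sigma=+1$. By (7), for each $S\subseteq\{1,2,3\}$ there is a projected arm $v^S$ whose entries are at least $0.89$ on $S$ and at most $0$ off $S$.

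For any $c\in\mathbb R^3$, the choice $S=\{i:c_i>0\}$ gives $c^\top v^S\ge c^\top z$ for all $z\in[0,0.89]^3$. Hence this cube lies in the convex hull of the $v^S$. By multilinearity of the determinant and (F1), any three points of the cube have determinant at most $1.2$ in absolute value. But the points $0.89\,(1,1,0)$, $0.89\,(1,0,1)$ and $0.89\,(0,1,1)$ give $2\cdot0.89^3>1.4$, a contradiction.

By Lemma 11 there are at most $1+2d+\binom{2d}2$ patterns. A nonempty pattern determines its label, and the empty pattern has at most $2d$ labels. Top arms with a common label $(p,\sigma)$ are pairwise $p$-close, so the groups with pivot $p$ split them into at most two pieces. There are thus $O(d^2)$ parts.

**Improvement.** We seek a listed arm with gap at most $0.95h$. If $\phi_k=0$, no other arm has zero features, so $k$ is listed. Assume $\phi_k\ne0$.

*Case 1: $r_k>0.9h$.* For $y\in A$ and $k_i\ne0$, inequality (3) with $s=k$ gives
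$$y_i/k_i\le1+\epsilon/(0.9h)\le1+\gamma.$$
If $k_i>0$, then $\ell^{k,i}(b_i)\le\mu_k$ and (6) give $r_k\le k_i\omega_i\Delta_{b_i}\le k_ih$, so $k_i>0.9$. Thus $k$ is a top arm, and Lemma 7 applies to its part. If $\|k\|_\infty\ge\eta$, its label $(p,\sigma)$ satisfies $|k_p|\ge\eta$, so this part lies inside a group.

*Case 2: $r_k\le0.9h$.* Let $G$ be a group containing $k$ if there is one, and let $G=A$ otherwise. Suppose that every listed arm of $G$ has gap above $0.95h$.

Fix $i$ with $k_i\ne0$, and let $s$ be the arm listed for $G$ and the pair $(i,\operatorname{sign}k_i)$. Then $0<s_i/k_i\le1$, and
$$r_s=r_k-\Delta_s+\ell(k)-\ell(s)\le-0.05h+\epsilon\le-0.04h.$$
For every $y\in G$, inequality (3) gives $(y_i-k_i)/s_i\ge-\epsilon/(0.04h)\ge-2500\gamma^2$. Multiplying by $s_i/k_i$ yields
$$y_i/k_i\ge1-2500\gamma^2\ge(1+\gamma)^{-1}.$$
So $k$ is a bottom arm of $G$. Lemma 7 then gives a listed arm of $G$ with gap at most $0.95h$, a contradiction. ∎

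Suppose Step 2 accepts no arm. Then every listed arm has mean at most $L+0.0101g$. If $h>g/2$, Lemma 8 would give a listed arm with mean above $L+0.025g$. Hence $h\le g/2$, and halving $g$ preserves the invariant.

### A.4 Rebuilding the Frame

Suppose now that Step 2 accepts an arm, so that $h\ge g/100$. Coordinates in this section always refer to the old frame. Step 3 proceeds as follows.

1. Test every listed arm at level $L+3\delta$. In each group that contains an accepted arm, choose one as its *anchor* $u$, and define $w$ from $u$ and the group's pivot. Drop the other groups.
2. *Set aside* every $x\in A$ with $\|x\|_\infty<\eta$. From each anchored group, remove and set aside every $x$ with $\|w(x)\|_\infty<\eta$.
3. Build a new frame by Lemma 10. The arms in its pool are the anchors and the current members of anchored groups. Anchors are accepted without a test. Any other submitted arm $s$ is tested at level $L+\delta$.
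4. Whenever such a test rejects $s$, *cut* every anchored group that contains $s$. That is, choose $i$ with $|w_i(s)|\ge\eta$ and remove from that group all $x$ with $w_i(x)/w_i(s)>1/2$. In particular, $s$ leaves the pool.

The new active set consists of the arms set aside and the arms that remain in some anchored group.

**Lemma 9 (Rebuilding).** *Step 3 performs $O(d^2\log^2T)$ tests and restores the invariant.*

*Proof.* **The optimal arm survives.** If $\|k\|_\infty<\eta$, it is set aside. Otherwise, by Lemma 8, it shares a group with a listed arm of mean at least $L+5\delta$. That arm is accepted at level $L+3\delta$, so the group is anchored. It remains to show that no cut removes $k$.

Consider a group containing $k$, with pivot $p$, anchor $u$ and rejected member $s$. We have $\mu_u\ge L+3\delta$ and $\mu_s\le L+2\delta$. Since $7\gamma g=0.07\delta$, inequality (4) gives
$$\ell^{u,p}(s)-\mu_s\ge0.93\delta,\qquad\ell^{u,p}(k)-\mu_u\le0.07\delta.$$
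The interpolant (2) equals $\mu_u$ at $u$ and is at least as large at $k$. Therefore
$$\frac{w_i(k)}{w_i(s)}\le\frac{0.07}{0.93}<\frac12,$$
and $k$ is not removed.

**There are few tests.** Fix a group, a coordinate $i$ and the sign of $w_i(s)$. From one cut of this type to the next, $|w_i(s)|$ at least halves, and it always lies in $[\eta,3]$. So there are $O(\log T)$ cuts of each type, and $O(d^2\log^2T)$ rejections in the construction of the frame. Lemmas 8 and 10 now bound the number of tests.

**The new frame fits.** Arms that remain in anchored groups belong to the final pool $\mathcal P$. An arm that was set aside has features $z$ or $\rho\phi_u+z$, where $u$ is an anchor, $0<\rho\le1+\gamma$, and $z=\sum_iz_i\omega_i\phi_{b_i}$ with all $|z_i|<\eta$.

Expand each $\phi_{b_i}$ in $B_0$. This writes $z$ as a combination of the vectors $\omega\phi_b$, $b\in B_0$, with total absolute weight at most $2d^2\eta/\omega=\gamma$. So all new active arms have features in $(1+2\gamma)\operatorname{conv}(\pm\mathcal P)$, and Lemma 10 applies.

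Finally, the incumbent and all new frame arms of weight 1 have mean at least $L+\delta$, and the upper bound $L+g$ on $\mu_k$ is unchanged. ∎

### A.5 Proof of Theorem 2

The invariant holds initially, and hence in every phase.

In a phase with parameter $g$, Step 1 makes $O(d^2\log^3T/g^2)$ pulls of arms with gap at most $g$. These pulls cost nothing if $g<\Delta$. Steps 2 and 3 make $O(d^2\log^2T)$ tests. By Lemma 5, the regret of the phase is
$$O\left(\frac{d^2\log^3T}{\max\{g,\Delta\}}\right).$$

Each phase multiplies $g$ by at most $1-10^{-4}$, and $g_0\le g\le2$ in every phase. So there are $O(\log T)$ phases, and the sum of $1/g$ over them is $O(1/g_0)$. Their total regret is therefore both $O(d^2\log^3T/g_0)$ and $O(d^2\log^4T/\Delta)$.

The final incumbent has gap below $g_0$. Playing it costs at most
$$g_0T=\frac{d^2\log^3T}{g_0}=d\sqrt{T\log^3T},$$
and it costs nothing unless $\Delta<g_0$. Both regret bounds follow.

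Pruning, listing and cutting take polynomial time, and so does the procedure of Lemma 10. ∎

## Appendix B. Proof of Theorem 3

Put $e_0=0$. Choose $N$ ordered pairs $(a,b)$ of distinct elements of $\{0,\dots,d\}$, including all pairs $(a,0)$. Make each pair an arm with features $e_a-e_b$, and give the remaining $K-N$ arms zero features.

View the pairs as directed edges. Bases are then spanning trees. Linear functions of the features are the maps $(a,b)\mapsto f(a)-f(b)$, where $f$ is a potential on the vertices.

Fix an edge $k=(a,b)$. Let $\nu^k$ be the reward vector equal to $\kappa=\frac12\sqrt{N/T}\le\frac12$ at $k$ and to zero elsewhere. On a tree that avoids $k$, its interpolant is zero. On a tree that contains $k$, delete $k$ and take the potential equal to $\kappa$ on the component of $a$ and to zero on the other component. This gives the interpolant, which equals $\kappa$ at $k$ and takes values in $\{0,\pm\kappa\}$. In both cases $k$ is a maximizer, possibly with ties.

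The potential $\mathbf 1_a-\mathbf 1_b$ gives a linear function that equals 2 at $k$ and is at most 1 at every other arm. Adding a small positive multiple of it to $\nu^k$ breaks all ties in favor of $k$. Hence $\nu^k$ lies in the closure of $\mathcal C(\Phi)$. Under Gaussian noise the regret of a fixed algorithm is continuous in $\mu$, so it suffices to bound the regret on some $\nu^k$.

The rest is the standard argument of Auer et al. (2002). Let $n_k$ be the number of pulls of $k$, and let $\mathbb P_0$ and $\mathbb P_k$ be the laws of the interaction under mean vectors $0$ and $\nu^k$. Some edge $k$ has $\mathbb E_0n_k\le T/N$, so
$$\mathrm{KL}(\mathbb P_0,\mathbb P_k)=\tfrac12\kappa^2\,\mathbb E_0n_k\le\tfrac18.$$
Pinsker's inequality and $N\ge2$ give $\mathbb E_kn_k\le T/N+T/4\le3T/4$. The regret on $\nu^k$ is at least $\kappa T/4=\sqrt{NT}/8$. ∎

## Appendix C. Technical Lemmas

We keep the constants of Appendix A. A *pool* $\mathcal P$ consists of the features of some arms, together with the vectors $\omega\phi_b$, $b\in B_0$. Any member can be *submitted*, and is then accepted or rejected. A rejection deletes it from the pool, possibly along with other members. The vectors $\omega\phi_b$ are always accepted and never deleted.

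**Lemma 10 (Frame Construction).** *There is a polynomial-time procedure that makes $O(d^2\log T+J)$ submissions, where $J$ is the number of rejections, and returns a frame whose vectors $\omega_i\phi_{b_i}$ have all been accepted. This frame fits every set of arms with features in $(1+2\gamma)\operatorname{conv}(\pm\mathcal P)$, where $\mathcal P$ is the final pool.*

*Proof.* Start with the frame vectors $\omega\phi_b$, $b\in B_0$. Repeat the following pass, working in the coordinates of the current frame.

1. For $m=1,\dots,d$, repeatedly submit a pool member farthest from $\operatorname{span}(v_1,\dots,v_{m-1})$ in Euclidean distance, until one is accepted. Call it $v_m$ and its distance $D_m$.
2. If $D_m>4\sqrt{d/m}$ for some $m$, find an $m\times m$ minor of $(v_1,\dots,v_m)$ with absolute value above $2^m$. Replace the corresponding frame vectors by $v_1,\dots,v_m$ and start a new pass.
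3. While the pool has a minor of order 1 or 3 with absolute value above $1.1$, submit its vectors in turn, stopping at the first rejection. If all are accepted, exchange them for the corresponding frame vectors and start a new pass.
4. Return the frame.

**The minor in item 2 exists.** The pool only shrinks and always spans, so $D_1\ge\dots\ge D_d>0$. By the Cauchy–Binet formula, the squares of the $\binom dm$ minors sum to
$$D_1^2\cdots D_m^2>(16d/m)^m\ge4^m\binom dm.$$
To find a large minor, delete coordinates one at a time, each time keeping the Gram determinant as large as possible. By Cauchy–Binet again, the average squared minor never decreases.

**There are few passes.** An exchange multiplies the absolute determinant of the frame by the absolute value of the minor used, hence by more than $1.1$. Relative to $B_0$, this determinant starts at $\omega^d$, and by Hadamard's inequality it never exceeds $(2\sqrt d)^d$. So there are $O(d\log T)$ passes. The number of submissions is at most $d+3$ per pass, plus $3J$.

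**The frame fits.** Let the rows of $Q$ be the Gram–Schmidt orthonormalization of $v_1,\dots,v_d$ from the last pass. For $x$ in the final pool, the entries of $Qx$ with index at least $m$ have Euclidean norm at most $D_m\le4\sqrt{d/m}$. Applying Cauchy–Schwarz on each block of indices $[2^l,2^{l+1})$ gives
$$\|Qx\|_1\le\sum_{l=0}^{\lfloor\log_2d\rfloor}2^{l/2}\cdot4\sqrt{d/2^l}\le4\sqrt d\,\log_2(2d).$$
All minors of orders 1 and 3 of the final pool are at most $1.1$ in absolute value. By convexity and multilinearity, these bounds extend to $\operatorname{conv}(\pm\mathcal P)$. Since $4(1+2\gamma)<5$ and $1.1(1+2\gamma)^3<1.2$, conditions (F1) and (F2) follow. ∎

**Lemma 11 (Sauer, 1972).** *A family of subsets of an $n$-element set that shatters no three-element set has at most $1+n+\binom n2$ members.*
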